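# The Cost of Unknown Noise Distributions in Location-Scale and Structured Bandit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymptotically optimal bandit policies are usually built for one noise distribution, and the optimal regret constant depends on that distribution. We ask how much is lost when the arms share a noise shape that the agent does not know, while their means and scales may differ. For any closed set of admissible means and scales, we construct one anytime policy that attains, for every shape, the Graves–Lai constant of an agent who knows the shape, with ties counted among the alternatives. No density, symmetry or moment bound is required. A finite mean suffices in the unstructured location-scale model, and a finite $x\log x$ moment suffices for every structure. In unstructured and linear models, ties do not change the constant for regular shapes. For arbitrary shapes, they change it at only countably many scalings of the gaps. We prove that neither this exception nor the need for more than a first moment can be removed in general. The method also covers generalized linear bandits with an unknown exponential family and proportional hazards bandits with an unknown baseline.

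## 1 Introduction

In a stochastic multi-armed bandit problem, an agent repeatedly selects one of $K$ arms and sees only the reward of that arm. Its regret is the reward it loses relative to always playing the best arm. Lai and Robbins (1985) identified the smallest possible coefficient of $\log T$ in the expected regret over $T$ rounds. Burnetas and Katehakis (1996) extended their bound to multiparameter models, and Graves and Lai (1997) extended it to models in which the arms are related.

Policies that match these bounds generally use the form of the likelihood. With unknown means and scales, there are separate policies for Gaussian rewards (Honda and Takemura, 2014; Cowan et al., 2018) and uniform rewards (Cowan and Katehakis, 2015). The optimal linear bandit policy of Lattimore and Szepesvári (2017) is designed for Gaussian noise. Results for general structures impose continuity, likelihood-ratio or covering conditions on the model (Combes et al., 2017; Dong and Ma, 2023; Wagenmaker and Foster, 2023).

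Some assumption is unavoidable, since no policy has logarithmic regret on all sub-Gaussian instances (Lattimore, 2017). One line of work therefore constrains each arm separately. Lattimore (2017) assumed a kurtosis bound, Gupta et al. (2026) gave scale-free guarantees for light tails, and a recent construction from e-values treats product models over a given class of laws (arXiv:2612.15875).

The work closest to ours instead uses what the arms have in common. Building on Baransi et al. (2014), Chan (2020) gave one policy that is optimal in every one-parameter exponential family; see also Baudry et al. (2020). For unequal scales, Chan proved optimality only for Gaussian rewards, and these papers do not treat structure among the means. This leaves the following question.

> If the rewards are $\mu_i+\sigma_i\xi$ and the law of $\xi$ is unknown, can one policy do as well as the best policy for each law?

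This is the bandit form of the adaptive estimation problem of Stein (1956), studied by Stone (1975) and Bickel (1982). In estimation, adaptation requires an orthogonality condition, such as the one provided by symmetric noise. We show that regret minimization needs no such condition, because the optimal arm reveals the shape without causing regret. Table 1 summarizes the results.

| Model | Noise law or family | Constant | Source |
|---|---|---|---|
| Location-scale, unstructured | known, Gaussian or uniform | $c$ | Honda and Takemura; Cowan and Katehakis |
| Linear | known, Gaussian | $c$ | Lattimore and Szepesvári |
| Exponential family, unstructured | unknown | $c$ | Chan |
| Location-scale, unstructured or invariant structure | unknown, finite mean | $\bar c$ | Theorem 1(a) |
| Location-scale, any closed structure | unknown, finite $x\log x$ moment | $\bar c$ | Theorem 1(b) |
| Generalized linear or proportional hazards | unknown | $\bar c$ | Theorem 6 |

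*Table 1. Here $c$ is the lower bound for an agent who knows the law or family, and $\bar c$ is the same quantity with ties included.*

Our contributions are the following.

- We give one policy that attains $\bar c$ for all noise shapes, with arm-dependent scales and any closed structure.
- We show that $\bar c=c$ in unstructured and linear models, except at countably many scalings of the gaps. We also show that no policy attains $c$ at every instance of every shape.
- We show that a finite mean suffices for invariant structures and does not suffice in general.

## 2 Preliminaries

### 2.1 Problem Formulation

An instance is a vector $\nu=(\nu_1,\dots,\nu_K)$ of laws on $\mathbb R$ with finite means $m(\nu_i)$. The $n$-th play of arm $i$ returns $X_{i,n}\sim\nu_i$, and all these rewards are independent. Let $\Delta_i=\max_j m(\nu_j)-m(\nu_i)$ and let $N_i(T)$ count the plays of arm $i$ in $T$ rounds. The regret is $\mathrm{Reg}(T)=\sum_i\Delta_iN_i(T)$.

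A model $\mathcal M$ is a set of instances. A policy is *consistent* on $\mathcal M$ if $\mathbb E_\nu[\mathrm{Reg}(T)]=o(T^p)$ for all $\nu\in\mathcal M$ and $p>0$.

When the optimal arm is unique, we label it $1$ in the analysis. For a set $\Lambda$ of vectors of laws, define

$$
V(\nu,\Lambda)=\inf\Big\{\sum_{i\ne1}\Delta_iw_i:\ w_i\ge0,\ \ \sum_{i\ne1}w_i\,\mathrm{KL}(\nu_i;\lambda_i)\ge1\ \text{ for all }\lambda\in\Lambda\Big\},
$$

where $0\cdot\infty=0$. The Graves–Lai bound states that every policy consistent on $\mathcal M$ satisfies

$$
\liminf_{T\to\infty}\frac{\mathbb E_\nu[\mathrm{Reg}(T)]}{\log T}\ge V\Big(\nu,\ \big\{\lambda\in\mathcal M:\lambda_1=\nu_1,\ \max_{i\ne1}m(\lambda_i)>m(\nu_1)\big\}\Big).\tag{1}
$$

Appendix A recalls the proof, which needs no regularity.

### 2.2 Location-Scale Models with an Unknown Shape

A *shape* is the law $F$ of a variable $\xi$ with $\mathbb E\xi=0$ and $\mathbb E|\xi|=1$. Let $F_{(\mu,\sigma)}$ be the law of $\mu+\sigma\xi$. Every nondegenerate law with a finite mean has exactly one such representation with $\sigma>0$.

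A *structure* is a relatively closed set $\Theta\subset(\mathbb R\times(0,\infty))^K$, which the agent knows. We write $\theta_i=(\mu_i,\sigma_i)$ and

$$
\mathcal M_F=\{F_\theta=(F_{\theta_1},\dots,F_{\theta_K}):\theta\in\Theta\}.
$$

Let $c_F(\theta)$ be the right side of (1) for $\mathcal M=\mathcal M_F$ and $\nu=F_\theta$. It is the lower bound for an agent who knows $F$. Let $\bar c_F(\theta)\ge c_F(\theta)$ be the same quantity with "$>$" replaced by "$\ge$" in the set of alternatives.

Two kinds of structure will be used.

- $\Theta$ is *linear* if $\Theta=\{\mu\in L,\ \sigma\in\mathcal S\}$ for a subspace $L\subset\mathbb R^K$ and a relatively closed set $\mathcal S\subset(0,\infty)^K$. This includes finite-armed linear bandits with equal or unequal noise scales.
- $\Theta$ is *invariant* if it is preserved by the maps $(\mu_i,\sigma_i)_i\mapsto(\mu_i+b\sigma_i,\ s\sigma_i)_i$ for all $b\in\mathbb R$ and $s>0$. With a common unknown scale, this includes Lipschitz bandits, unimodal bandits and linear bandits with an intercept.

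The *unstructured* model $\Theta=(\mathbb R\times(0,\infty))^K$ is both linear and invariant.

## 3 Planning and Testing with Truncated Statistics

This section defines a policy, Plan–Test–Commit (PTC), for an arbitrary model $\mathcal M$. We will apply it to unions $\bigcup_F\mathcal M_F$.

### 3.1 Truncated Statistics

For $k\ge1$, let

$$
r_k=k^{-1/6},\qquad B_k=2^{\lfloor(\log_2k)/8\rfloor},\qquad \phi_k(x)=\max\big\{-B_k,\ \min\{B_k,\ \lfloor B_kx\rfloor/B_k\}\big\}.
$$

The map $\phi_k$ takes at most $3k^{1/4}$ values, and $\phi_j\circ\phi_k=\phi_j$ for $j\le k$. Also $B_kr_k\to0$.

For $X\sim P$, let $P^{[k]}$ be the law of $\phi_k(X)$. Let $\gamma(P)=\sum_xP(\{x\})^2$ be the probability that two independent draws from $P$ coincide. Write $\rho$ for the Kolmogorov distance and $W$ for the 1-Wasserstein distance. Define

$$
m_k(P)=m(P^{[k]}),\qquad \mathrm{KL}_k(P;Q)=\mathrm{KL}(P^{[k]};Q^{[k]}),
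$$

$$
\rho_k(P,Q)=\max\big\{\rho(P^{[k]},Q^{[k]}),\ \tfrac14|\gamma(P)-\gamma(Q)|\big\}.
$$

Both $\mathrm{KL}_k$ and the pseudometric $\rho_k$ are nondecreasing in $k$. Since $|P(\{x\})-Q(\{x\})|\le2\rho(P,Q)$ for every $x$, we have $\rho_k\le\rho$. Moreover,

$$
W(P^{[k]},Q^{[k]})\le2B_k\,\rho_k(P,Q),\qquad W(P^{[k]},P)\le B_k^{-1}+\mathbb E(|X|-B_k)_+.\tag{2}
$$

### 3.2 Screens

A tiny mass far in the tail of the shape can reorder arms that have different scales. A policy cannot afford to guard against all such alternatives at once, so we admit them gradually.

A *screen* is a family of sets $\mathcal A_k(a)\subset\mathcal M$ with the following property: if arm $a$ is suboptimal in $\nu\in\mathcal M$, then $\nu\in\mathcal A_k(a)$ for all sufficiently large $k$. We use three choices, which admit $\lambda\in\mathcal M$ when, respectively,

- **(S1)** $m_k(\lambda_a)<\max_im_k(\lambda_i)$;
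- **(S2)** $a$ is suboptimal in $\lambda$ and $W(\lambda_a^{[k]},\lambda_a)\le1/\log(k+1)$;
- **(S3)** $a$ is suboptimal in $\lambda$.

Clearly (S3) is a screen, and (S1) is a screen by (2). If $\mathbb E|X|\log(1+|X|)<\infty$, then $\mathbb E(|X|-B)_+=o(1/\log B)$. Hence (S2) is a screen when all laws in the model have this moment.

### 3.3 The Policy

To *read* $n$ rewards of arm $i$ means to play that arm until $X_{i,1},\dots,X_{i,n}$ are available. Rewards already observed are reused. Their empirical law is $\hat\nu_{i,n}$. Let $J_k$ be the set of integers in $[k^{1/3},k]$. Epoch $k=1,2,\dots$ has four steps, with ties broken in a fixed order.

1. **Estimate.** Read $s_k=\lceil\sqrt k\rceil$ rewards of each arm and put $P_i^k=\hat\nu_{i,s_k}$. The leader $a$ maximizes $m_k(P_i^k)$. Put $\hat\Delta_i=m_k(P^k_a)-m_k(P^k_i)$.

2. **Plan.** Let $w^k$ minimize $\sum_i\hat\Delta_iw_i$ over $w\in\{0,\frac1k,\frac2k,\dots,k\}^K$ with $w_a=0$, subject to
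$$
\sum_{i\ne a}w_i\,\mathrm{KL}_k(Q_i;\lambda_i)\ge1+r_k\tag{3}
$$
for all $\lambda\in\mathcal A_k(a)$ with $\rho_k(\lambda_a,P_a^k)\le3r_k$ and all laws $Q_i$ with $\rho_k(Q_i,P_i^k)\le2r_k$. If no $w$ is feasible, put $w^k=0$.

3. **Test.** Read $2k^2$ rewards of the leader and $n_i(k)=s_k+\lceil\sum_{j\le k}w_i^j\rceil$ rewards of each other arm. The test passes if
$$
\sum_{i\ne a}n_i(k)\,\mathrm{KL}_k(\hat\nu_{i,n_i(k)};\lambda_i)\ge k+\sqrt k\tag{4}
$$
for all $\lambda\in\bigcap_{j\in J_k}\mathcal A_j(a)$ with $\rho_k(\lambda_a,\hat\nu_{a,2k^2})\le r_k$.

4. **Commit.** If the test passes, put $b_k=a$. Otherwise, read $2k^2$ rewards of every arm and let $b_k$ maximize $m_k(\hat\nu_{i,2k^2})$. Play $b_k$ for $\lceil e^k\rceil$ rounds.

Note that $n_i(k)\le2k^2$. Every decision depends on the data only through finitely many cell counts and numbers of coincidences. The policy is therefore measurable for every $\mathcal M$.

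### 3.4 Design Idea and Comparison with Earlier Approaches

Estimating an allocation and then certifying the leader is the scheme of Graves and Lai (1997). Versions with a fallback appear in Lattimore and Szepesvári (2017) and Dong and Ma (2023). The statistic in (4) is that of Hoeffding (1965), computed on refining partitions as in Tusnády (1977).

Three features adapt this scheme to an unknown shape. First, the $2k^2$ rewards of the leader locate the shape with error probability far below $e^{-k}$, and they cause no regret when the leader is optimal. The threshold in (4) therefore carries no first-order charge for learning the shape.

Second, the test uses only alternatives that have survived the screen throughout $J_k$. All recent plans then remain useful, however slowly the truncated means converge.

Third, the statistic $\gamma$ controls alternatives with very large scales. Without it, an atom of the leader could be mistaken for a tight cluster, and magnifying that cluster could imitate the rewards of any other arm.

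## 4 Main Results

This section states the results. The longer proofs are in the appendix.

**Theorem 1.** *Let $\Theta$ be a structure, and consider either of the following settings.*

*(a) $\Theta$ is invariant, $\mathcal F$ is the set of all shapes, and the screen is (S1).*

*(b) $\mathcal F$ is the set of shapes with $\mathbb E|\xi|\log(1+|\xi|)<\infty$, and the screen is (S2).*

*Then PTC for $\mathcal M=\bigcup_{F\in\mathcal F}\mathcal M_F$ is consistent on $\mathcal M$. For every $F\in\mathcal F$ and every $\theta\in\Theta$ with a unique optimal arm,*

$$
\limsup_{T\to\infty}\frac{\mathbb E_{F_\theta}[\mathrm{Reg}(T)]}{\log T}\le\bar c_F(\theta)<\infty.\tag{5}
$$

The shape may be discrete, singular or asymmetric, and its variance may be infinite. Part (b) covers every shape with a finite moment of some order above one, without knowledge of the order or of the moment.

The next result compares (5) with the lower bound for a known shape.

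**Proposition 2.** *Let $\Theta$ be linear, let $F$ be any shape, and let $\theta=(\mu,\sigma)$ have a unique optimal arm. Put $\theta^t=(t\mu,\sigma)$ for $t>0$.*

*(i) If $(h,s)\mapsto\mathrm{KL}(F;F_{(h,s)})$ is finite and continuous, then $\bar c_F(\theta)=c_F(\theta)$.*

*(ii) For every $F$, we have $\bar c_F(\theta^t)=c_F(\theta^t)$ at each continuity point of $t\mapsto c_F(\theta^t)$. All but countably many $t$ are such points.*

*(iii) For every $F$, we have $\bar c_F(\theta)\le\lim_{t\uparrow1}c_F(\theta^t)$.*

*Proof.* Let $\Delta_i$ be the gaps of $\theta$. The alternatives to $\theta^t$ are the points $(t\mu+h,\sigma')$ with

$$
h\in L,\quad h_1=0,\quad\sigma'\in\mathcal S,\quad\sigma_1'=\sigma_1,\quad\max_{i\ne1}h_i/\Delta_i>t.
$$

For $\bar c_F$, the last inequality is weak. The divergences depend on $h$ and $\sigma'$ but not on $t$. Replacing $h$ by $(1+\epsilon)h$ and letting $\epsilon\downarrow0$ proves (i).

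Put $v(t)=c_F(\theta^t)/t$ and $\bar v(t)=\bar c_F(\theta^t)/t$. Inclusion of the sets of alternatives gives $v(t)\le\bar v(t)\le v(t')$ for $t'<t$. Thus $v$ is monotone and $v(t)\le\bar v(t)\le v(t-)$, which proves (ii) and (iii). ∎

By dominated convergence, (i) applies whenever $F$ has a positive continuous density $f$ with $|\log f(x)|\le C(1+|x|^p)$ and a finite $p$-th moment. Examples are the Gaussian, Laplace and logistic laws, Student laws with a finite mean, and finite Gaussian mixtures. So one linear bandit policy is exactly optimal for all of them. By (iii) and (1), even an agent who knows $F$ cannot stay below $\bar c_F(\theta)-\epsilon$ throughout a neighborhood of $\theta$.

**Corollary 3.** *Under the conditions of Theorem 1, the following hold.*

*(i) In the unstructured model, for every shape,*

$$
\limsup_{T\to\infty}\frac{\mathbb E[\mathrm{Reg}(T)]}{\log T}\le\sum_{i\ne1}\frac{\Delta_i}{\inf\{\mathrm{KL}(F;F_{(h,s)}):h\ge\Delta_i/\sigma_i,\ s>0\}}.
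$$

*(ii) If $\Theta$ forces equal scales and the support of $F$ is bounded below, then $\mathbb E[\mathrm{Reg}(T)]=o(\log T)$.*

*Proof.* In (i), the constraints from alternatives that change one arm imply all the others, and KL is invariant under affine maps. In (ii), every alternative shifts some arm upward without changing its scale. That arm has infinite divergence, so all positive weights are feasible. ∎

For Gaussian and uniform shapes, (i) gives the constants previously obtained by separate policies.

The next two theorems show that the qualifications in Theorem 1 are needed. The first concerns ties.

**Theorem 4.** *Let $K=2$, let the means be unrestricted, and let the scales be either unrestricted or equal. Suppose that a policy is consistent on $\mathcal M_F$ for every sub-Gaussian shape $F$ with a density. Then there are such a shape $F$ and a parameter $\theta$ with*

$$
\limsup_{T\to\infty}\frac{\mathbb E_{F_\theta}[\mathrm{Reg}(T)]}{\log T}\ge\bar c_F(\theta)=4\,c_F(\theta)>0.
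$$

Hence no policy satisfies (5) with $c_F$ in place of $\bar c_F$ for all shapes. The second theorem shows that Theorem 1(a) needs invariance and that Theorem 1(b) needs more than a first moment.

**Theorem 5.** *Let $K=2$ and $\Theta=\{\sigma_1=\sigma_2,\ \min(\mu_1,\mu_2)\le0\}$. No policy is consistent and satisfies (5) for all shapes.*

Finally, the method does not require additive noise. For a nondegenerate base law $F$, consider two families indexed by $t\in D_F$.

- **Exponential family.** Here $F_t(dx)\propto e^{tx}F(dx)$, and $D_F=\{t:\int e^{tx}dF<\infty\}$ is assumed to be open.
- **Proportional hazards.** Here $F_t((x,\infty))=F((x,\infty))^{\exp(-t)}$ and $D_F=\mathbb R$, and all moments of $F$ are assumed to be finite.

Let $\Theta\subset\mathbb R^K$ be closed and preserved by adding a constant to all coordinates. Put $\mathcal M_F=\{(F_{\theta_i})_i:\theta\in\Theta\cap D_F^K\}$, and define $c_F$ and $\bar c_F$ as before.

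**Theorem 6.** *In either family, PTC for $\bigcup_F\mathcal M_F$ with screen (S3) is consistent. It satisfies $\limsup_T\mathbb E[\mathrm{Reg}(T)]/\log T\le\bar c_F(\theta)$ at every instance with a unique optimal arm. If $\Theta$ is a subspace, then $\bar c_F=c_F$ for every exponential family and for every atomless proportional hazards baseline.*

For exponential families with $\Theta=\mathbb R^K$, this is the guarantee of Chan (2020). For a general subspace containing the constants, it gives exact optimality in canonical generalized linear bandits without knowledge of the family, and hence without knowledge of the link function.

## 5 Conclusion

When the arms share a noise shape, one policy attains the known-shape regret constant, with ties included, for all shapes and any closed structure. The treatment of ties and the need for more than a first moment reflect limits that hold for every policy.

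Our guarantee is pointwise and asymptotic, and the sharp constant is proved for a unique optimal arm. We make no claim about the computational cost of the planning step. Efficient policies and finite-time bounds for smooth classes of shapes remain open.

## Appendix A: Standard Facts

Let $\bar{\mathbb R}=[-\infty,\infty]$. The set of laws on $\bar{\mathbb R}$ is weakly compact and metrizable. We use the following results.

- **(F1)** $\mathbb P[\rho(\hat\nu_{i,n},\nu_i)>r]\le2e^{-2nr^2}$ (Massart, 1990).
- **(F2)** On a finite alphabet, $n$ independent draws from $Q$ have a given empirical law $P$ with probability at most $e^{-n\mathrm{KL}(P;Q)}$ (Cover and Thomas, 2006, Theorem 11.1.4).
- **(F3)** On a Polish space, KL is jointly lower semicontinuous under weak convergence (Posner, 1975).
- **(F4)** For any function $Z\in[0,1]$ of the first $T$ rounds, $\sum_i\mathbb E_\nu[N_i(T)]\,\mathrm{KL}(\nu_i;\lambda_i)\ge\mathbb E_\nu[Z]\log(1/\mathbb E_\lambda[Z])-\log2$ (Garivier et al., 2019).

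To obtain (1), suppose that its left side is finite. Take a subsequence attaining it along which $\mathbb E_\nu[N_i(T)]/\log T\to w_i$ for $i\ne1$. Apply (F4) with $Z=N_1(T)/T$. Consistency gives $\sum_{i\ne1}w_i\mathrm{KL}(\nu_i;\lambda_i)\ge1$ for every alternative whose divergences are all finite. Hence $(w_i+\epsilon)_i$ is feasible for every $\epsilon>0$, and (1) follows.

## Appendix B: Proofs of the Regret Upper Bounds

### B.1 Proof Outline

Fix $\nu\in\mathcal M$ with unique optimal arm $1$. Let $\Lambda_\infty$ consist of the coordinatewise weak limits on $\bar{\mathbb R}$ of sequences

$$
\lambda^k\in\mathcal A_k(1),\qquad\rho_k(\lambda_1^k,\nu_1)\le4r_k,\tag{6}
$$

where $k\to\infty$ along any subsequence. The maps $\phi_k$ converge uniformly to the identity in the metric $|\arctan x-\arctan y|$. Applying $\phi_k$ to the $k$-th term of a sequence of laws therefore preserves its weak limit. In particular, (6) implies

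$$
\lambda_1^k\to\nu_1\ \text{ weakly},\qquad\gamma(\lambda_1^k)\to\gamma(\nu_1).\tag{7}
$$

We first bound the regret in terms of $\Lambda_\infty$.

**Proposition 7.** *For any model and screen, PTC has $\mathbb E_\nu[\mathrm{Reg}(T)]=O(\log^2T)$ for every $\nu\in\mathcal M$. If the optimal arm is unique, then $\limsup_T\mathbb E_\nu[\mathrm{Reg}(T)]/\log T\le V(\nu,\Lambda_\infty)$.*

We then show that letting the shape vary adds no harder alternatives. Call $\lambda\in\Lambda_\infty$ *relevant* if $\mathrm{KL}(\nu_i;\lambda_i)<\infty$ for all $i\ne1$. Adding $\epsilon$ to every weight satisfies the constraints from all other $\lambda$. So $V(\nu,\Lambda_\infty)\le\bar c_F(\theta)$ follows from this property:

> **(D)** For each relevant $\lambda$, some alternative $F_\eta$ in the definition of $\bar c_F(\theta)$ has $\mathrm{KL}(\nu_i;F_{\eta_i})\le\mathrm{KL}(\nu_i;\lambda_i)$ for all $i\ne1$.

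### B.2 Proof of Proposition 7

In this subsection, "large $k$" means larger than a deterministic number that may depend on $\nu$. Define

$$
\mathcal E_k=\{\rho(\hat\nu_{i,n},\nu_i)\le r_k\ \text{ for all }i\text{ and all }n\ge s_k\}.
$$

Summing (F1) over $n$ gives $\mathbb P[\mathcal E_k^c]=O(k^{1/3}e^{-2k^{1/6}})$. By (2),

$$
\sup\{|m_k(P)-m(\nu_i)|:\rho(P,\nu_i)\le r_k\}\to0.\tag{8}
$$

**Lemma 8.** *For every $\nu\in\mathcal M$, we have $\sum_k\lceil e^k\rceil\,\mathbb P[b_k\text{ is suboptimal}]<\infty$.*

*Proof.* By (F1), outside an event of probability $2Ke^{-4k^{5/3}}$ we have $\rho(\hat\nu_{i,2k^2},\nu_i)\le r_k$ for all $i$. Assume this, and let $k$ be large. If the test fails, then $b_k$ is optimal by (8).

Suppose that the test passes with a suboptimal leader $a$. The screen property gives $\nu\in\bigcap_{j\in J_k}\mathcal A_j(a)$. Also $\rho_k(\nu_a,\hat\nu_{a,2k^2})\le r_k$. Hence (4) holds with $\lambda=\nu$.

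For each $a$, there are at most $(2k^2+1)^{3Kk^{1/4}}$ possible arrays of cell counts for the other arms. Each array determines the sample sizes. By (F2) and independence, a fixed array satisfying (4) with $\lambda=\nu$ occurs with probability at most $e^{-k-\sqrt k}$. Therefore

$$
\mathbb P[b_k\text{ is suboptimal}]\le2Ke^{-4k^{5/3}}+K(2k^2+1)^{3Kk^{1/4}}e^{-k-\sqrt k}.
$$

This is summable after multiplication by $\lceil e^k\rceil$. ∎

**Lemma 9.** *Suppose that arm $1$ is uniquely optimal and $V:=V(\nu,\Lambda_\infty)<\infty$. Fix $\epsilon>0$. For large $k$, on $\mathcal E_k$, the leader is $1$, the planning problem is feasible, and $\sum_i\Delta_iw_i^k\le V+\epsilon$.*

*Proof.* By (8), the leader is $1$ and $\hat\Delta_i/\Delta_i\to1$ for $i\ne1$, uniformly on $\mathcal E_k$.

By slightly increasing a nearly optimal allocation, choose $\delta>0$ and positive weights $(w_i)_{i\ne1}$ such that

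$$
\sum_{i\ne1}\Delta_iw_i\le V+\epsilon/2,\qquad\sum_{i\ne1}w_i\mathrm{KL}(\nu_i;\lambda_i)\ge1+2\delta\quad\text{for all }\lambda\in\Lambda_\infty.
$$

We claim that, for large $k$,

$$
\sum_{i\ne1}w_i\,\mathrm{KL}_k(Q^k_i;\lambda^k_i)\ge1+\delta\tag{9}
$$

whenever $\lambda^k$ satisfies (6) and $\rho_k(Q_i^k,\nu_i)\le3r_k$ for all $i\ne1$.

Otherwise, compactness gives a subsequence of violations with $\lambda^k\to\lambda\in\Lambda_\infty$. Along it, $(\lambda_i^k)^{[k]}\to\lambda_i$ and $(Q_i^k)^{[k]}\to\nu_i$. Then (F3) gives $\sum_{i\ne1}w_i\mathrm{KL}(\nu_i;\lambda_i)\le1+\delta$, a contradiction.

On $\mathcal E_k$, the triangle inequality shows that (9) covers every constraint in (3). Rounding $w$ up to multiples of $1/k$ thus gives a feasible plan for large $k$. Consequently,

$$
\sum_{i\ne1}\Delta_iw_i^k\le(1+o(1))\sum_{i\ne1}\hat\Delta_i(w_i+1/k)\le V+\epsilon.\qquad∎
$$

**Lemma 10.** *Under the assumptions of Lemma 9, for large $k$, the test of epoch $k$ passes on $\bigcap_{j\in J_k}\mathcal E_j$.*

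*Proof.* By Lemma 9, every epoch $j\in J_k$ has leader $1$ and a feasible plan. Let $\lambda$ be an alternative used in the test, and put $Q_i=\hat\nu_{i,n_i(k)}$. For each $j\in J_k$, we have $\lambda\in\mathcal A_j(1)$ and

$$
\rho_j(\lambda_1,P_1^j)\le2r_k+r_j\le3r_j,\qquad\rho_j(Q_i,P_i^j)\le r_k+r_j\le2r_j.
$$

So constraint (3) of epoch $j$ applies to $(Q,\lambda)$. Since $\mathrm{KL}_k\ge\mathrm{KL}_j$,

$$
\sum_{i\ne1}n_i(k)\mathrm{KL}_k(Q_i;\lambda_i)\ge\sum_{j\in J_k}\sum_{i\ne1}w_i^j\,\mathrm{KL}_j(Q_i;\lambda_i)\ge(k-k^{1/3})(1+k^{-1/6}).
$$

This exceeds $k+\sqrt k$ for large $k$. ∎

*Proof of Proposition 7.* The first $T$ rounds lie within the first $k=\lceil\log T\rceil$ epochs. Let $R_i\le2k^2$ be the largest number of rewards of arm $i$ read in these epochs. Rewards are reused, so reading causes at most $R_i$ plays of arm $i$ in total. By Lemma 8,

$$
\mathbb E[\mathrm{Reg}(T)]\le\mathbb E\Big[\sum_i\Delta_iR_i\Big]+O(1).\tag{10}
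$$

This proves the first claim.

For the second claim, we may assume $V<\infty$. Let $\mathcal G=\bigcap_{j\ge k^{1/9}}\mathcal E_j$, so that $k^2\,\mathbb P[\mathcal G^c]\to0$. On $\mathcal G$ and for large $k$, Lemmas 9 and 10 show that every epoch in $J_k$ has leader $1$ and passes its test. Earlier epochs read at most $2k^{2/3}$ rewards per arm. Hence $R_i\le n_i(k)+2k^{2/3}$ for $i\ne1$.

The plans made before epoch $k^{1/3}$ contribute at most $k^{2/3}$ to $n_i(k)$. Lemma 9 then gives, on $\mathcal G$,

$$
\sum_i\Delta_iR_i\le(V+\epsilon)k+O(k^{2/3}).
$$

Substitute this into (10), divide by $\log T$, and let $T\to\infty$ and then $\epsilon\downarrow0$. ∎

### B.3 Limits of Affine Images

The next lemma is a form of the convergence of types theorem that allows mass to escape to infinity. Supplementing weak convergence by convergence of $\gamma$ is the idea behind the weak atomic topology of Ethier and Kurtz (1994). We write $gP$ for the image of $P$ under a map $g$.

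**Lemma 11.** *Let $P^k\to P$ weakly on $\mathbb R$ with $\gamma(P^k)\to\gamma(P)$. Let $g^k(x)=\alpha_kx+\beta_k$ with $\alpha_k>0$, and suppose that $g^kP^k\to Q$ weakly on $\bar{\mathbb R}$. Suppose also that $\mathrm{KL}(P';Q)<\infty$ for some nondegenerate law $P'$ on $\mathbb R$. Then a subsequence of $(\alpha_k,\beta_k)$ converges in $(0,\infty)\times\mathbb R$, and $Q=gP$ for the limiting map $g$.*

*Proof.* Since $P'\ll Q$, there are $0<c<C$ such that the open set

$$
U=\{(y,y')\in\mathbb R^2:c<|y-y'|<C\}
$$

has positive mass under $Q\otimes Q$. Let $X_k,X_k'$ be independent draws from $P^k$. The portmanteau theorem gives

$$
\liminf_k\ \mathbb P\big[c<\alpha_k|X_k-X_k'|<C\big]>0.\tag{11}
$$

By tightness of $(P^k)$, this rules out a subsequence with $\alpha_k\to0$.

Suppose that $\alpha_k\to\infty$ along a subsequence. For every $\delta>0$, the probability in (11) is eventually at most $\mathbb P[|X_k-X_k'|\le\delta]-\gamma(P^k)$. The upper limit of this quantity is at most

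$$
(P\otimes P)(|x-x'|\le\delta)-\gamma(P)=(P\otimes P)(0<|x-x'|\le\delta).
$$

This tends to zero as $\delta\downarrow0$, which contradicts (11).

Thus $\alpha_k$ stays in a compact subset of $(0,\infty)$. If $|\beta_k|\to\infty$ along a subsequence, tightness gives $Q(\mathbb R)=0$, which is impossible. So a subsequence of $(\alpha_k,\beta_k)$ converges, and Slutsky's theorem gives $Q=gP$. ∎

### B.4 Proof of Theorem 1

Consistency follows from Proposition 7. Let $\nu=F_\theta$. We verify (D).

Take a relevant $\lambda$ and a sequence $\lambda^k\to\lambda$ satisfying (6). Write $\lambda^k=F^k_{\zeta^k}$ with $\zeta^k=(\mu_i^k,\sigma_i^k)_i\in\Theta$. Then $\lambda_i^k=g_i^k\lambda_1^k$, where

$$
g_i^k(x)=\mu_i^k+\alpha_i^k(x-\mu_1^k),\qquad\alpha_i^k=\sigma_i^k/\sigma_1^k.
$$

By (7) and Lemma 11, along a subsequence each $g_i^k$ converges to an affine map $g_i$ with slope $\alpha_i>0$, and $\lambda_i=g_i\nu_1$. Therefore

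$$
\lambda=F_\eta,\qquad\eta_i=(g_i(\mu_1),\ \alpha_i\sigma_1),\qquad\eta_1=\theta_1.
$$

So the limit has the true shape $F$. It remains to show that $\eta\in\Theta$ and $\max_{i\ne1}g_i(\mu_1)\ge\mu_1$. In both settings, (2) and (6) give

$$
W\big((\lambda_1^k)^{[k]},\nu_1\big)\le8B_kr_k+W(\nu_1^{[k]},\nu_1)\to0.\tag{12}
$$

**Setting (a).** Put $b=(\mu_1-\mu_1^k)/\sigma_1^k$ and $s=\sigma_1/\sigma_1^k$. By invariance,

$$
\big(g_i^k(\mu_1),\ \alpha_i^k\sigma_1\big)_i=(\mu_i^k+b\sigma_i^k,\ s\sigma_i^k)_i\in\Theta.
$$

These vectors converge to $\eta$, so $\eta\in\Theta$.

Let $X_k\sim\lambda_1^k$ and $Y_k=\phi_k(X_k)$, and let $\tau_k$ denote clipping to $[-B_k,B_k]$. If $|Y_k|<B_k$, then $|X_k-Y_k|\le1/B_k$. Hence

$$
\big|\phi_k(g_i^k(X_k))-\tau_k(g_i^k(Y_k))\big|\le\frac{1+\alpha_i^k}{B_k}+2B_k\mathbf 1\{|Y_k|=B_k\}.
$$

By (12), the variables $Y_k$ are uniformly integrable and converge in law to $\nu_1$. So the right side has vanishing expectation, and $\mathbb E[\tau_k(g_i^k(Y_k))]\to g_i(\mu_1)$. Thus $m_k(\lambda_i^k)\to g_i(\mu_1)$ for every $i$, including $i=1$. Passing to the limit in (S1) gives $\max_{i\ne1}g_i(\mu_1)\ge\mu_1$.

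**Setting (b).** By (S2) and (12), $W(\lambda_1^k,\nu_1)\to0$. The mean and the mean absolute deviation are continuous under $W$, so $\zeta_1^k\to\theta_1$. Consequently,

$$
\zeta_i^k=\big(g_i^k(\mu_1^k),\ \alpha_i^k\sigma_1^k\big)\to\eta_i.
$$

Since $\Theta$ is closed, $\eta\in\Theta$. Since arm $1$ is suboptimal in every $\lambda^k$, we get $\max_{i\ne1}g_i(\mu_1)\ge\mu_1$.

This proves (D) in both settings, and Proposition 7 gives the first inequality in (5).

**Finiteness.** For $i\ne1$, let $\kappa_i$ be the infimum of $\mathrm{KL}(\nu_i;g\nu_1)$ over increasing affine maps $g$ with $g(\mu_1)\ge\mu_1$. Suppose that $\kappa_i=0$. Then compactness, (F3) and Lemma 11 produce such a map with $g\nu_1=\nu_i$, which contradicts $\mu_i<\mu_1$. So every $\kappa_i$ is positive, and the weights $w_i=1+1/\kappa_i$ are feasible for $\bar c_F(\theta)$. ∎

### B.5 Proof of Theorem 6

In both families, $(F_s)_t=F_{s+t}$, the support of $F_t$ does not depend on $t$, and the mean is strictly increasing in $t$. By Proposition 7, it suffices to verify (D).

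Take a relevant limit $\lambda$ of a sequence $\lambda^k=F^k_{\zeta^k}$ satisfying (6). Put $t_i^k=\zeta_i^k-\zeta_1^k$, so that $\lambda_i^k=(\lambda_1^k)_{t_i^k}$. Choose $x<y$ such that $\nu_1$ charges both $(-\infty,x)$ and $(y,\infty)$. By (7), the $\lambda_1^k$-masses of these two sets are eventually bounded away from zero.

Suppose that $t_i^k\to+\infty$ along a subsequence. In the two families, $\lambda_i^k((-\infty,x))$ is eventually at most

$$
\frac{e^{-t_i^k(y-x)}}{\lambda_1^k((y,\infty))}\qquad\text{and}\qquad1-\lambda_1^k((y,\infty))^{\exp(-t_i^k)},
$$

respectively. Both bounds tend to zero. Hence $\lambda_i((-\infty,x))=0<\nu_i((-\infty,x))$, contrary to relevance. If $t_i^k\to-\infty$, we likewise get $\lambda_i((y,\infty))=0$. This follows by symmetry in the first family, and from $\lambda_1^k((y,\infty))^{\exp(-t_i^k)}\to0$ in the second.

We may therefore assume that $t_i^k\to t_i\in\mathbb R$ for all $i$. The vector $\eta=(\theta_1+t_i)_i$ lies in $\Theta$ and satisfies $\eta_1=\theta_1$ and $\max_{i\ne1}\eta_i\ge\theta_1$.

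For proportional hazards, convergence of the survival functions at continuity points gives $\lambda_i=F_{\eta_i}$, and (D) holds.

For exponential families, write $\lambda_i^k(dx)=z_ke^{t_i^kx}\lambda_1^k(dx)$. By tightness of $(\lambda_1^k)$, the numbers $z_k$ are bounded, so $z_k\to z$ along a subsequence. Integrating compactly supported continuous functions shows that $\lambda_i$ restricted to $\mathbb R$ equals $ze^{t_ix}\nu_1(dx)$. Relevance forces $z>0$. Hence $\eta_i\in D_F$ and

$$
\mathrm{KL}(\nu_i;\lambda_i)=\mathrm{KL}(\nu_i;F_{\eta_i})-\log\lambda_i(\mathbb R)\ge\mathrm{KL}(\nu_i;F_{\eta_i}),
$$

which is (D).

Finally, let $\Theta$ be a subspace and let $\eta$ be an alternative for $\bar c_F(\theta)$. Since $D_F$ is open, $\theta+(1+\epsilon)(\eta-\theta)$ is an alternative for $c_F(\theta)$ for small $\epsilon>0$. The divergence $\mathrm{KL}(F_s;F_t)$ is continuous on $D_F^2$ in an exponential family. For an atomless proportional hazards baseline, it equals $t-s+e^{s-t}-1$. Letting $\epsilon\downarrow0$ gives $\bar c_F=c_F$. ∎

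## Appendix C: Proofs of the Impossibility Results

Both arguments follow ideas from the theory of consistent testing: the category method of Dembo and Peres (1994) and the remote-mass perturbation of Bahadur and Savage (1956).

Suppose that $\nu$ and $\nu'$ have the same gaps and that corresponding arms are within total variation distance $\delta$. Coupling the rewards round by round gives

$$
\big|\mathbb E_\nu[\mathrm{Reg}(T)]-\mathbb E_{\nu'}[\mathrm{Reg}(T)]\big|\le T^2\delta\max_i\Delta_i.\tag{13}
$$

### C.1 Proof of Theorem 4

Let $p_j\propto e^{-j^2/2}$ be a law on $\mathbb Z$. Let $\mathcal U$ be the set of probability densities on $[0,1)$, which is complete under the $L^1$ distance. For $u\in\mathcal U$, let $P_u$ have density $p_{\lfloor x\rfloor}\,u(x-\lfloor x\rfloor)$. This law is sub-Gaussian.

Consider the instance in which arm 1 has law $P_u$ and arm 2 has the same law shifted by $-1$. Its constant is

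$$
c(u)=1\big/\inf_g\mathrm{KL}(P_u;gP_u),
$$

where $g$ ranges over the increasing affine maps that raise the mean of $P_u$ by more than $1$. With equal scales, only shifts are allowed. For $\bar c(u)$, an increase of exactly $1$ is also allowed. For every $u$, the shift by an integer $n$ has divergence

$$
\sum_jp_j\,\frac{(j-n)^2-j^2}{2}=\frac{n^2}2.
$$

**Generic densities force exploration.** Suppose that $u$ extends to a positive continuous function on $[0,1]$. The log-density of $P_u$ is then continuous off $\mathbb Z$ and bounded in absolute value by $C(1+x^2)$. By dominated convergence, the divergence is continuous in the shift, so $c(u)\ge2$. Such $u$ are dense in $\mathcal U$. By (1) and (13), each set

$$
\mathcal O_\ell=\{u:\mathbb E[\mathrm{Reg}(T)]>(2-1/\ell)\log T\ \text{ for some }T>\ell\}
$$

is therefore dense and open.

**Generic densities admit only integer shifts.** Let $C_1\subset C_2\subset\cdots$ be compact sets whose union consists of all increasing affine maps other than the integer shifts. By (F3) and compactness, each set

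$$
\mathcal O_\ell'=\Big\{u:\inf_{g\in C_\ell}\mathrm{KL}(P_u;gP_u)>\ell\Big\}
$$

is open.

To see that it is dense, let $u$ vanish on $(0,\delta)$ for some $0<\delta<1/2$ and be positive elsewhere. Such densities are dense in $\mathcal U$. Suppose that $g(x)=\alpha x+\beta$ has finite divergence. Then every interval $g((n,n+\delta))$ with $n\in\mathbb Z$ is $P_u$-null, so it lies in $[n',n'+\delta]$ for some integer $n'$. It follows that $\alpha\le1$ and that $\alpha n+\beta\in[0,\delta]$ modulo $1$ for every $n$.

No coset of a nontrivial subgroup of $\mathbb R/\mathbb Z$ fits in an arc shorter than $1/2$. Thus $\alpha=1$, and the inclusion of intervals then forces $\beta\in\mathbb Z$. Hence $u\in\mathcal O_\ell'$ for every $\ell$.

**Conclusion.** By Baire's theorem, some $u$ belongs to all the sets $\mathcal O_\ell$ and $\mathcal O_\ell'$. For this $u$, only integer shifts have finite divergence. The shift by $2$ gives $c(u)=1/2$, and the shift by $1$ gives $\bar c(u)=2$. Membership in every $\mathcal O_\ell$ gives $\limsup_T\mathbb E[\mathrm{Reg}(T)]/\log T\ge2$. ∎

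### C.2 Proof of Theorem 5

Suppose that such a policy exists. For a law $H$ with mean in $[0,1]$, let $\nu^H$ be the instance in which arm 1 has law $H*\mathcal N(0,1)$ and arm 2 has that law shifted by $-2$.

If $m(H)>0$, the structure permits no alternative, so $\bar c=0$ and the regret is $o(\log T)$. If $m(H)=0$, shifting arm 2 upward by $3$ is an alternative. By data processing, its divergence is at most $9/2$, so $c\ge4/9$.

Start from the point mass $H_0=\delta_1$. Given $H_j$ with mean $2^{-j}$, choose $T_j\ge2$, larger than all earlier choices, such that

$$
\mathbb E_{\nu^{H_j}}[\mathrm{Reg}(T_j)]\le\frac{\log T_j}{j+1}.
$$

Put $\epsilon_j=2^{-j}T_j^{-2}$ and $H_{j+1}=(1-\epsilon_j)H_j+\epsilon_j\delta_{x_j}$, where $x_j$ is chosen so that $H_{j+1}$ has mean $2^{-j-1}$.

Then $\epsilon_j|x_j|\le2^{-j-1}$, so $\int|x|\,dH_j\le2$ for all $j$, and

$$
\sum_j\int(1+|x|)\,d|H_{j+1}-H_j|<\infty.
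$$

Thus $H_j$ converges to a law $H$ with a finite first moment and mean zero. The total variation distance between $H$ and $H_j$ is at most $\sum_{l\ge j}\epsilon_l\le2T_j^{-2}$. By (13),

$$
\mathbb E_{\nu^H}[\mathrm{Reg}(T_j)]\le\frac{\log T_j}{j+1}+4.
$$

This contradicts (1), since $c\ge4/9$ at $\nu^H$. ∎
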